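# Matching Transient Delay Bounds for I.I.D. Multi-Hop Wireless Networks under Optimal Resource Redistribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A message waiting at the source of an $N$-hop route must be delivered within $\tau$ slots, behind a known initial backlog. The links share a power or bandwidth budget, which is redistributed in every slot on the basis of past observations. We bound the smallest achievable delay violation probability from both sides. We assume i.i.d. channels, a sub-Gaussian rate that is smooth and concave in the resource with non-zero mean curvature, and a total relay backlog of at most a small multiple of $\tau$. The optimally controlled route then behaves like a single link that averages the $N$ channels and carries an explicit number of extra bits. For an empty route and a fixed violation probability $\varepsilon$, the largest deliverable message has

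$$\mu\tau-\sigma\sqrt{\tau/N}\,Q^{-1}(\varepsilon)-(1+o(1))\frac{\kappa}{2}\Big(N-\frac1N\Big)\log\frac{\tau}{N}$$

bits as $\tau/N\to\infty$, uniformly in $N\ge2$. Here $\mu,\sigma,\kappa$ are explicit single-link constants and $Q$ is the Gaussian tail function. The converse covers every causal policy. A matching policy steers the queues along a regularized Dyson Brownian bridge.

**Index Terms.** Transient analysis; delay violation probability; resource allocation; tandem queues; Dyson Brownian motion.

## I. Introduction

A control application needs to know whether the message it sends now will meet its deadline. The answer depends on the data already queued along the route and on the fading in the coming slots, so a stationary analysis cannot supply it. Champati, Al-Zubaidy and Gross [1] posed this transient problem and derived an upper bound on the violation probability for fixed link resources. Their stated motivation was to move resources between links while the message is in transit. This raises two questions: how reliable can the route be made in this way, and by which policy?

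Earlier work addresses parts of these questions. Petreska et al. [2] optimize static link powers against a stationary delay bound. Zoppi et al. [3], the closest work in aim, design semi-static and dynamic slot allocations for two hops with initial backlog. Han et al. [4] use dynamic programming to share a retransmission budget among hops. Martingale methods sharpen stationary bounds for uncontrolled tandems [5], [6]. To our knowledge, none of these determines how the optimal transient performance depends on the deadline, the route length and the backlog.

Several related effects are known in other models. Feedback can pool servers in heavy traffic [7], [8]; these results concern a fixed network and resolve only the square-root scale. Varying a concave rate function costs resources on a single fading link [9]. In dynamic pricing, the same concavity produces a logarithmic gap to the fluid optimum [10], [11]. A route has the further constraint that a relay cannot forward data it has not received. For long routes, this constraint produces most of the logarithmic term found here.

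The main contribution is a converse and an achievability bound for the optimal violation probability, for i.i.d. links under the assumptions of Section II. The bounds identify:

- a fluctuation term of order $\sqrt{\tau/N}$;
- a control cost of order $N\log(\tau/N)$, with its exact constant;
- the dependence of this cost on the position of the initial backlog, provided the relays hold at most a small multiple of $\tau$ bits.

All error constants are independent of $N$. The resulting expansion has the form familiar from finite-blocklength coding [12]. By comparison, an equal static allocation on a long route needs a margin of order $\sqrt{N\tau}$.

Section II gives the model. Section III discusses allocations without feedback and explains the method. Section IV presents the bounds and the policy, Section V gives a numerical example, and Section VI concludes. The lemmas are proved in the Appendix.

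## II. Network Model

### A. Queuing Model

We use the discrete-time fluid tandem of [1], with $N\ge2$ first-come first-served links, and add a shared resource. The channel states $Y_{n,i}$ are i.i.d. over links $n$ and slots $i\ge0$. In slot $i$, link $n$ receives a share $u_{n,i}$ and offers the service

$$s_{n,i}=f(u_{n,i},Y_{n,i}),\qquad 0\le u_{n,i}\le u_{\max},\qquad \sum_n u_{n,i}\le N,$$

where $1<u_{\max}<\infty$. Put $\xi=f(1,Y)$ and $m(u)=\mathbb E f(u,Y)$. We assume the following.

- **(A1)** The function $f(\cdot,Y)$ is non-negative, non-decreasing and concave. On a fixed interval around $1$ it is $C^2$, and $|\partial_u^2f|$ is at most a constant times $1+\xi$.
- **(A2)** $\mathbb E e^{c\xi^2}<\infty$ for some $c>0$, and $\xi$ is not constant.
- **(A3)** $m''(1)<0$.

These imply $m'(1)>0$. They cover power sharing, $f=W\log_2(1+uY)$, and bandwidth sharing, $f=uW\log_2(1+Y/u)$, when the SNR $Y$ follows Rayleigh, Rician, Nakagami or log-normal fading. Define

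$$\mu=m(1),\qquad \sigma^2=\operatorname{Var}\xi,\qquad \kappa=\frac{\sigma^2|m''(1)|}{m'(1)^2}.$$

At time $0$, link $n$ has backlog $x_n\ge0$, and a message of $L\ge0$ bits joins the first queue. Let $y_n(i)$ be the number of bits that have yet to cross link $n$ at time $i$. Then $y_n(0)=L+x_1+\dots+x_n$ and, with $y_0\equiv0$,

$$y_n(i+1)=\max\{y_n(i)-s_{n,i},\ y_{n-1}(i+1)\}.\tag{1}$$

If a bit may cross only one link per slot, $y_{n-1}(i)$ replaces $y_{n-1}(i+1)$. The results of Section IV hold for both rules. Under either rule, $y(i)$ is a non-decreasing vector and $0\le y_n(i)-y_n(i+1)\le s_{n,i}$.

A bar denotes an average over links, $|\cdot|$ is the Euclidean norm, and $\log$ is the natural logarithm.

### B. Problem Statement

A *policy* chooses the shares of slot $i$ from the channel states of earlier slots, possibly with independent randomization. We study

$$p^*=\inf_{\text{policies}}\mathbb P\{y_N(\tau)>0\}.$$

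The event $\{y_N(\tau)>0\}$ is the delay violation event of [1] for a burst arrival and delay target $w=\tau-1$. Raising a share never increases any $y_n$, so we assume throughout that $\sum_nu_{n,i}=N$.

## III. Methodology and Existing Results

### A. The Pooled Link

Let $\xi_{n,i}=f(1,Y_{n,i})$. The *pooled link* offers the service $\bar\xi_i$ in slot $i$. Its cumulative service is

$$S(k)=\sum_{i<k}\bar\xi_i,\qquad S=S(\tau).$$

It does not depend on the policy.

Write $\xi'=\partial_uf(1,Y)$. By (A1), $0\le\xi'\le\xi$, and for all $u\in[0,u_{\max}]$,

$$|f(u,Y)-\xi|\le|u-1|\xi,\qquad |f(u,Y)-\xi-(u-1)\xi'|\le C(u-1)^2(1+\xi).\tag{2}$$

Unequal shares lose service. Put $g(u)=\mu+m'(1)(u-1)-m(u)$. Concavity and (A3) give

$$\sum_n(\mu-m(u_n))=\sum_ng(u_n),\qquad g(u)\ge c(u-1)^2,\qquad g(u)\sim\frac{\kappa(m(u)-\mu)^2}{2\sigma^2}\ \ (u\to1).\tag{3}$$

### B. Allocations Fixed in Advance

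In this subsection the route is initially empty, and $N$ and $\varepsilon\in(0,1)$ are fixed.

With equal shares and rule (1), the message arrives in time exactly when the $(\min,+)$ convolution of the cumulative link services is at least $L$. By Donsker's theorem, the normalized shortfall of this convolution converges to the Brownian functional of Glynn and Whitt [13]. That functional has the law of the largest eigenvalue of an $N\times N$ GUE matrix with unit-variance entries [14], [15]. The largest deliverable message is therefore

$$\mu\tau-\sigma\sqrt\tau\,\lambda_{N,\varepsilon}+o(\sqrt\tau),$$

where $\lambda_{N,\varepsilon}$ is the upper $\varepsilon$-quantile of that eigenvalue. For large $N$, $\lambda_{N,\varepsilon}\sim2\sqrt N$.

A schedule that varies in time but uses no feedback cannot average the channels either.

**Proposition 1.** *If a deterministic schedule has violation probability at most $\varepsilon$, then $L\le\mu\tau-\sigma\sqrt\tau\,Q^{-1}(\varepsilon)+o(\sqrt\tau)$ as $\tau\to\infty$.*

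*Proof.* We may assume $L\ge\mu\tau-\sigma\sqrt\tau Q^{-1}(\varepsilon)$. Delivery requires $S_n:=\sum_{i<\tau}s_{n,i}\ge L$ for every $n$. Chebyshev's inequality then gives $\mathbb ES_n\ge\mu\tau-O(\sqrt\tau)$ for every $n$.

By (3), $\sum_{n,i}(u_{n,i}-1)^2=O(\sqrt\tau)$, and some link has $\mathbb ES_n\le\mu\tau$. For this link, (2) gives $\operatorname{Var}(S_n-\sum_i\xi_{n,i})=O(\sqrt\tau)$. The central limit theorem yields $1-\varepsilon\le Q((L-\mu\tau)/(\sigma\sqrt\tau))+o(1)$. ∎

### C. A Diffusion Heuristic

The following calculation motivates the proofs and is not used in them.

Take $\sigma=1$. The vector $z=y-\bar y$ moves roughly as a Brownian motion in the hyperplane $\sum_nz_n=0$. To avoid idle links, it must stay ordered and end near $0$. By (3), a drift $-v$ costs about $\kappa|v|^2/(2N)$ bits of average service per slot.

The logarithmic transformation of stochastic control [16] then gives the value $-(\kappa/N)\log h$, where $h$ solves the heat equation and vanishes when two coordinates meet. With $t$ slots left, the relevant solution is

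$$h(z,t)=t^{-(N^2-1)/2}\,e^{-|z|^2/(2t)}\prod_{j<k}(z_k-z_j).$$

The controlled process is a bridge of Dyson's non-colliding Brownian motion [17], [18]. See [19] for another control problem solved by Dyson dynamics.

Three difficulties remain. This drift is singular at empty queues, which is where the route may start. The errors must be bounded uniformly in $N$. Finally, an expected cost of order $\log\tau$ must be converted into a shift of a quantile whose fluctuations have order $\sqrt\tau$.

## IV. Transient Analysis

### A. The Bounds

Write $y=y(0)$ and define the *control cost*

$$\Psi=\frac\kappa N\left[\frac{N^2-1}{2}\log\Big(1+\frac\tau N\Big)-\sum_{j<k}\log\Big(1+\frac{y_k-y_j}{\sigma(k-j)}\Big)+\frac{|y-\bar y|^2}{2\sigma^2\tau}\right].\tag{4}$$

It depends on the relay backlogs $x_2,\dots,x_N$, but not on $L$ or $x_1$.

**Theorem 1.** *Assume (A1)–(A3) and let $\eta\in(0,1)$. There is a constant $C$, depending only on $\eta$, $f$, $u_{\max}$ and the law of $Y$, with the following property. Let $N\ge2$, $\tau\ge1$, $r\ge0$ and $x_2+\dots+x_N\le\tau/C$. Put*

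$$a_\pm=\bar y+(1\pm\eta)\Psi\pm C(N+r).$$

*Then*

$$\mathbb P\{S\le a_-\}-e^{-r}\,\mathbb Ee^{-|S-a_-|/C}\ \le\ p^*\ \le\ \mathbb P\{S\le a_+\}+e^{-r}\,\mathbb Ee^{-|S-a_+|/C}.\tag{5}$$

*The policy of Section IV-B satisfies the upper bound for all $L$ and $r$.*

The error terms are at most $e^{-r}$, so (5) applies to very small violation probabilities. They also give weight only to values of $S$ near the threshold. This second property gives the next result.

**Corollary 1.** *Assume (A1)–(A3) and fix $\varepsilon,\eta\in(0,1)$. There is a constant $C$, independent of $N$, $\tau$, $L$ and $x$, such that for $x_2+\dots+x_N\le\tau/C$,*

$$\bar y\le\mu\tau-\sigma\sqrt{\tau/N}\,Q^{-1}(\varepsilon)-(1+\eta)\Psi-CN\quad\Longrightarrow\quad p^*\le\varepsilon,$$

$$\bar y\ge\mu\tau-\sigma\sqrt{\tau/N}\,Q^{-1}(\varepsilon)-(1-\eta)\Psi+CN\quad\Longrightarrow\quad p^*>\varepsilon.$$

*In particular, for an empty route the supremum $L^*$ of the message sizes with $p^*\le\varepsilon$ satisfies*

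$$L^*=\mu\tau-\sigma\sqrt{\tau/N}\,Q^{-1}(\varepsilon)-(1+o(1))\frac\kappa2\Big(N-\frac1N\Big)\log\frac\tau N\tag{6}$$

*as $\tau/N\to\infty$, uniformly in $N\ge2$.*

*Proof.* The standard deviation of $S$ is $s=\sigma\sqrt{\tau/N}$. By the Berry–Esseen theorem, its distribution function is within $O((N\tau)^{-1/2})=O(1/s)$ of the Gaussian one. Every unit interval therefore has probability $O(1/s)$. With $r=0$, the error terms in (5) are thus $O(1/s)$ for fixed $\eta$.

Moving the threshold away from $\mu\tau-sQ^{-1}(\varepsilon)$ by $C'\le s$ changes the Gaussian probability by at least $c_\varepsilon C'/s$. A sufficiently large constant $C'$ therefore proves both implications when $s\ge C'$. When $s<C'$, take $e^{-r}=\min(\varepsilon,1-\varepsilon)/3$ and use Chebyshev's inequality.

For (6), note that $\bar y=L$, that $\Psi/N\to\infty$, and that $\eta$ is arbitrary. ∎

Table I collects the results for an empty route.

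**Table I.** The margin $\mu\tau-L$ needed for violation probability $\varepsilon$.

| Allocation | Margin | Regime |
|---|---|---|
| Equal shares | $\sigma\sqrt\tau\,\lambda_{N,\varepsilon}+o(\sqrt\tau)$ | $N$ fixed |
| Any deterministic schedule | at least $\sigma\sqrt\tau\,Q^{-1}(\varepsilon)-o(\sqrt\tau)$ | $N$ fixed |
| Optimal feedback | $\sigma\sqrt{\tau/N}\,Q^{-1}(\varepsilon)+(1+o(1))\frac\kappa2(N-\frac1N)\log\frac\tau N$ | $\tau/N\to\infty$ |

The initial backlog enters first through the average work $\bar y$ and then through (4). If every relay holds $x$ bits, then

$$\Psi=\frac\kappa2\Big(N-\frac1N\Big)\log\Big(1+\frac\tau N\Big)-\frac{\kappa(N-1)}2\log\Big(1+\frac x\sigma\Big)+\frac{\kappa(N^2-1)x^2}{24\sigma^2\tau}.$$

For given $\bar y$, a moderate relay backlog helps because it keeps links busy. A large one hurts because draining it requires unequal shares.

### B. The Potential and the Policy

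From now on we measure data in units of $\sigma$, so that $\sigma=1$. Constants in $O(\cdot)$, and constants $c,C$ in the Appendix, depend only on the link model. Constants $C_\eta$ may also depend on $\eta$.

We choose parameters in the following order, each in terms of the link model and the preceding ones:

1. $\delta>0$, small in terms of $\eta$.
2. $M$ such that $\mathbb E\min\{(\xi_1-\xi_2)^2,M^2\}\ge2(1-\delta)$, for independent copies $\xi_1,\xi_2$ of $\xi$.
3. $\rho\in(0,\delta^2)$, small.
4. $G\ge2/\rho$, large.
5. $\beta\in(0,1/4)$, small.

None of them depends on $N$ or $\tau$. Put $t_0=G^4N$ and $\Gamma=\mu+2+2\beta^{-1}\log(1/\beta)$.

Let $[x]_l$ denote $x$ clipped to $[-l,l]$, and set

$$\psi(x)=\int_0^x[s]_\rho\,ds,\qquad \phi_t(q)=-\log q+\frac tN\psi(q/t).$$

For a non-decreasing vector $\zeta$, put

$$z_n=\zeta_n+Gn,\qquad q_{jk}=z_k-z_j,\qquad H_n=\sum_{j\ne n}\frac1{z_n-z_j}.$$

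The potential is

$$V_\alpha(\zeta,t)=\frac{\alpha\kappa}N\left[\sum_{j<k}\big(\phi_t(q_{jk})+\log(k-j)\big)+\alpha\frac{N^2-1}2\log\frac tN\right].$$

The converse uses $\alpha=1-\eta/9$. The policy uses $\alpha=1+\eta/9$.

**The policy.** The controller maintains a reference vector $\zeta$ and a padded copy $\hat y$ of the network. Initially $\zeta=y(0)$ and $\hat y_n=y_n(0)+\Gamma n$. In slot $i$, with $t=t_0+\tau-i-1$, it proceeds as follows.

*Step 1.* Compute the tracking errors and their weights:
$$e_n=\hat y_n-\zeta_n-\Gamma n,\qquad \pi_n=\frac{N\exp(\beta e_n)}{\sum_j\exp(\beta e_j)}.$$

*Step 2.* Compute a steering term and a correction:
$$v_n=\alpha\Big(\frac{\zeta_n-\bar\zeta}t-[H_n]_{\delta\rho}\Big),\qquad \tilde v_n=\rho\,[\pi_n-1]_1.$$

*Step 3.* Choose $u_n$ with $m(u_n)=\mu+v_n+\tilde v_n-\lambda$, where the scalar $\lambda$ makes $\sum_nu_n=N$.

*Step 4.* Let $l_n$ be $\delta$ times the smallest gap of $\zeta$ adjacent to $n$. If $\zeta_N-\zeta_1>\rho t/4$, reset $l_1=l_N=0$. After observing the offered services $s_n$, put
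$$\nu_n=[s_n-m(u_n)]_{l_n}-\mathbb E\,[s_n-m(u_n)]_{l_n},$$
where the expectation is conditional on the past. With $\hat y_0=-\infty$, update
$$\zeta_n^+=\zeta_n-v_n-\nu_n,\qquad \hat y_n^+=\max\{\hat y_n-s_n,\ \hat y_{n-1}\}.$$

Thus the reference absorbs the channel noise where its gaps are large. Near a collision, the noise goes into the tracking error and is corrected gradually.

Induction on (1) shows that $y_n(i)\le\max\{\hat y_n(i),0\}$ under both forwarding rules. We measure the remaining work of the padded network by

$$b=\bar\zeta+\frac1\beta\log\Big(\frac1N\sum_n\exp(\beta e_n)\Big).$$

Each slot requires $O(N^2)$ arithmetic operations, $N$ single-link expectations and the solution of one scalar equation. The shares do not depend on $L$ or on the reliability target.

### C. Proof of Theorem 1

Fix a slot and condition on the past. We call a random variable $X$ *$C_0$-regular* if $X=X^\circ+R$, where

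$$\mathbb E[X^\circ\mid\bar\xi]=0,\qquad \|X^\circ\|_4\le C_0\sqrt\Lambda,\qquad \|R\|_4\le C_0\Lambda,\qquad \mathbb ER\ge\Lambda/C_0,$$

and

$$|X|\le\sum_nw_n(1+\xi_n^2).$$

Here $\Lambda\in[0,C_0]$ and the weights $w_n\ge0$, with $\sum_nw_n\le C_0$, are determined by the past. Norms and expectations are conditional on the past.

The first lemma converts a drift inequality into a local probability bound.

**Lemma 1.** *Suppose that in every slot $i<\tau$ the variable $X_i$ is bounded below by a $C_0$-regular variable. There is $\theta_0>0$, depending only on $C_0$ and the link model, such that for all $0<\theta\le\theta_0$ and all $a$,*

$$\mathbb E\exp\Big(-\theta\sum_{i<\tau}X_i-\theta|S-a|\Big)\le\mathbb E\exp(-\theta|S-a|).$$

The next two lemmas supply the drift inequalities.

**Lemma 2.** *Let $\alpha=1-\eta/9$ and $U_i=\bar y(i)+V_\alpha(y(i),t_0+\tau-i)$. Under every policy, $U_{i+1}-U_i+\bar\xi_i$ is bounded below by a $C_\eta$-regular variable.*

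**Lemma 3.** *Let $\alpha=1+\eta/9$ and $y_N(0)-y_1(0)\le\rho\tau/2$. The policy above is well defined. The vector $\zeta(i)$ is non-decreasing, with $\zeta_N(i)-\zeta_1(i)\le\rho(t_0+\tau-i)/2$. If $U_i=b(i)+V_\alpha(\zeta(i),t_0+\tau-i)$, then $-(U_{i+1}-U_i+\bar\xi_i)$ is bounded below by a $C_\eta$-regular variable.*

The last lemma evaluates the potential at the two ends of the horizon.

**Lemma 4.** *Let $\alpha=1\pm\eta/9$. If $\zeta$ is non-decreasing and $\zeta_N-\zeta_1\le\rho t_0/2$, then $|V_\alpha(\zeta,t_0)|\le C_\eta N$. If $y=y(0)$ satisfies $y_N-y_1\le\rho\tau/2$, then*

$$|V_\alpha(y,t_0+\tau)-\Psi|\le\eta\Psi+C_\eta N.$$

*Proof of Theorem 1.* Take $C\ge\max(2/\rho,1/\theta_0)$ large enough, and put $\theta=1/C$. In both parts, write

$$Z=\sum_{i<\tau}(U_{i+1}-U_i+\bar\xi_i)=U_\tau-U_0+S.$$

*Lower bound.* Take any policy, and take $U$ from Lemma 2. If the message is delivered, then $y(\tau)=0$. Lemma 4 then gives $Z\le S-a_--Cr$. Hence, on the event $\{\text{delivery},\ S\le a_-\}$,

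$$-\theta Z-\theta|S-a_-|\ge r.$$

By Markov's inequality and Lemma 1, this event has probability at most $e^{-r}\mathbb Ee^{-\theta|S-a_-|}$. Subtracting from $\mathbb P\{S\le a_-\}$ proves the lower bound.

*Upper bound.* Use the policy of Section IV-B, and take $U$ from Lemma 3. Then $b(0)=\bar y$. A violation implies $\hat y_N(\tau)>0$, so at time $\tau$,

$$b\ge\hat y_N-(\zeta_N-\bar\zeta)-\Gamma N-\beta^{-1}\log N\ge-C_\eta N.$$

Lemma 4 gives $Z\ge S-a_++Cr$. Hence $\theta Z-\theta|S-a_+|\ge r$ on the event $\{\text{violation},\ S>a_+\}$. Lemma 1, applied to the negated increments, bounds the probability of this event by $e^{-r}\mathbb Ee^{-\theta|S-a_+|}$. Adding $\mathbb P\{S\le a_+\}$ completes the proof. ∎

## V. Numerical Example

Take the link of [1]: Rayleigh fading, average SNR 5 dB, bandwidth 20 kHz and slots of 1 ms. Under power sharing, $\mu\approx34$, $\sigma\approx20$ and $\kappa\approx15$ bits.

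For an empty route with $N=10$, $\tau=1000$ and $\varepsilon=10^{-9}$, the fluctuation term in (6) is about 1200 bits and $\Psi$ is about 350 bits. The fluctuation term in Proposition 1 is about 3700 bits.

These numbers only indicate the sizes of the explicit terms. We have not evaluated the constant $C$, so they are not certified margins for this deadline.

## VI. Conclusions

For i.i.d. links with concave rates and moderate relay backlog, optimal redistribution makes a route act as one pooled link with the extra load (4). This load is determined up to any prescribed relative error and an additive term linear in $N$. For an empty route, this gives three terms of the optimal message size, uniformly in the number of hops.

The analysis assumes a message that is present at time $0$. It also assumes that the controller knows all past offered services but not the current channel states. Heterogeneous links, delayed reports and allocation based on current channel states are not covered.

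## Appendix

### A. Proof of Lemma 1

Let $F_k(s)=\mathbb E\exp(-\theta|s+S(k)-a|)$. The function $\log F_k$ is $\theta$-Lipschitz, and $F_k(s)=\mathbb EF_{k-1}(s+\bar\xi)$. It suffices to show that

$$\exp\Big(-\theta\sum_{j<i}X_j\Big)F_{\tau-i}(S(i))$$

is a supermartingale.

Fix a slot and condition on the past. Put $k=\tau-i$ and $\varphi=F_{k-1}(S(i)+\bar\xi)/F_{k-1}(S(i))$. We must show that $\mathbb E[\varphi e^{-\theta X}]\le\mathbb E\varphi$ for a regular $X$.

Since $\varphi$ is a function of $\bar\xi$, we have $\mathbb E[\varphi X^\circ]=0$. Using $e^{-x}\le1-x+x^2e^{|x|}$ and the Cauchy–Schwarz inequality,

$$\mathbb E[\varphi e^{-\theta X}]-\mathbb E\varphi\le-\theta\,\mathbb ER+\theta\|\varphi-1\|_2\|R\|_2+\theta^2\|X\|_4^2\,\|\varphi e^{\theta|X|}\|_2.$$

We have $|\log\varphi|\le\theta\bar\xi$. By Jensen's inequality and (A2), both $\bar\xi$ and $|X|$ have an exponential moment bounded independently of $N$. For small $\theta$, the right side is therefore at most $-\theta\Lambda/C_0+C'\theta^2\Lambda$, where $C'$ depends only on $C_0$ and the model. This is non-positive for small $\theta$. ∎

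### B. Identities for the Potential

Let $\zeta$ be non-decreasing and $t\ge t_0$. Define

$$A_n=\sum_{j\ne n}\frac1{(z_n-z_j)^2},\qquad K_n=\frac1N\sum_j\Big[\frac{z_n-z_j}t\Big]_\rho,\qquad J=\frac1N\sum_{j<k}\Big[\frac{q_{jk}}t\Big]_\rho^2,$$

$$I=|H|^2+J,\qquad p=\alpha\kappa(K-H).$$

The vectors $H$, $K$ and $p$ have zero sum. Also $A_n\le4/G^2$, $|K_n|\le\rho$ and $J\le N\rho^2$.

Call a pair $j<k$ *far* if $q_{jk}>\rho t/2$, and let $N_f$ be the number of far pairs. Then

$$\frac{N_f}t\le\frac{4NJ}{\rho^2t}\le\frac J{G^2}.\tag{7}$$

**Lemma 5.** *The following hold.*

*(a) $|H|^2=\sum_nA_n$ and $\sum_nH_n^4\le40G^{-2}|H|^2$.*

*(b) $|K|^2\le J$.*

*(c) $H\cdot K\ge N(N-1)/(2t)-2J/G^2$, and $N^2/t\le4I$.*

*Proof.* (a) We use a residue argument in the manner of M. Riesz [20]. Let $\mathcal R(x)=\sum_j(x-z_j)^{-1}$. Since $\mathcal R$ decays like $1/x$, the residues of $\mathcal R^3$ sum to zero, and so do those of $\mathcal R^5$. Near $z_n$,

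$$x\,\mathcal R(z_n+x)=1+H_nx-A_nx^2+T_nx^3-D_nx^4+\cdots,$$

where $T_n=\sum_{j\ne n}(z_n-z_j)^{-3}$ and $D_n=\sum_{j\ne n}(z_n-z_j)^{-4}$. The two residue sums give

$$\sum_nH_n^2=\sum_nA_n,\qquad \sum_nH_n^4=\sum_n\big(6H_n^2A_n-4H_nT_n-2A_n^2+D_n\big).$$

Now $D_n\le A_n^2$, and $4|H_nT_n|\le4|H_n|A_n^{3/2}\le4H_n^2A_n+A_n^2$. Hence $\sum_nH_n^4\le10\sum_nH_n^2A_n$, which proves (a).

(b) Put $k_{nj}=[(z_n-z_j)/t]_\rho$. By antisymmetry and the Cauchy–Schwarz inequality,

$$|K|^2=\frac1N\sum_{j<n}(K_n-K_j)k_{nj}\le\frac1N\sqrt{N|K|^2}\sqrt{NJ}.$$

(c) We have

$$H\cdot K=\frac1N\sum_l\sum_{j<n}\frac{k_{nl}-k_{jl}}{z_n-z_j}.$$

Each quotient is non-negative. It equals $1/t$ unless $\{j,l\}$ or $\{n,l\}$ is far, and there are at most $2NN_f$ such triples. With (7), this proves the first claim. The second follows from $H\cdot K\le I/2$ and $G\ge2$. ∎

In particular,

$$I=O(N),\qquad |p|^2=O(I),\qquad \sum_np_n^4=O(\rho^2+G^{-2})\,I.\tag{8}$$

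The gradient of $\sum_{j<k}\phi_t(q_{jk})$ is $K-H$. Thus, if $\zeta-d$ is also non-decreasing,

$$N\big(V_\alpha(\zeta-d,t)-V_\alpha(\zeta,t+1)\big)=-p\cdot d+\alpha\kappa\Big(\sum_{j<k}B_{jk}+\Theta\Big),\tag{9}$$

where

$$B_{jk}=\phi_t(q_{jk}+d_j-d_k)-\phi_t(q_{jk})-\phi_t'(q_{jk})(d_j-d_k),$$

$$\Theta=\frac N{\alpha\kappa}\big(V_\alpha(\zeta,t)-V_\alpha(\zeta,t+1)\big)=\frac J2-\alpha\frac{N^2-1}{2t}+O(I/t).$$

The last equality uses $\partial_t\{t\psi(q/t)\}=-\frac12[q/t]_\rho^2$ and $N^2/t\le4I$. Both drift computations end with the resulting identity

$$\alpha\kappa\Big(\frac{|H|^2}2+\frac{N-1}{2t}+\Theta\Big)-\frac{\alpha^2\kappa}2\Big(I-\frac{N(N-1)}t\Big)=\frac{\kappa\alpha(1-\alpha)}2\Big(I+\frac{N-1}t\Big)+O(I/t).\tag{10}$$

In both, the leading random term is

$$X^\circ=-\frac1N\sum_n\big(p_n\xi_n+(u_n-1)\xi_n'\big).\tag{11}$$

The vectors $p$ and $u-1$ have zero sum, and the links are exchangeable. Therefore $\mathbb E[X^\circ\mid\bar\xi]=0$. Also, by the triangle inequality, $\|X^\circ\|_4=O\big(\sqrt{(I+|u-1|^2)/N}\big)$.

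### C. Proof of Lemma 2

Fix slot $i$, and use the notation of Appendix B with $\zeta=y(i)$ and $t=t_0+\tau-i-1$. Let $d_n=y_n(i)-y_n(i+1)$, and let $\omega_n=s_n-d_n$ be the unused service. Then $0\le\omega_n\le u_{\max}\xi_n$. Put $\Lambda=(I+|u-1|^2)/N$, which is $O(1)$.

By (9), the increment $X=U_{i+1}-U_i+\bar\xi$ satisfies

$$NX=\sum_n\big(\xi_n-(1+p_n)d_n\big)+\alpha\kappa\Big(\sum_{j<k}B_{jk}+\Theta\Big).$$

*Removing the unused service.* For $j<k$ put

$$c_{jk}=c_{kj}=\frac{1-\delta}{q_{jk}^2}+\frac{\mathbf 1\{q_{jk}\le\rho t/2\}}{Nt},\qquad c_n=\sum_{j\ne n}c_{jn}.$$

Then $c_n\le5/G^2$ and $\sum_nc_n=O(I)$. For large $G$, we have $\phi_t''\ge c_{jk}$ almost everywhere within distance $M$ of $q_{jk}$. Since $\phi_t$ is convex,

$$B_{jk}\ge\tfrac12c_{jk}\min\{(d_j-d_k)^2,M^2\}.$$

The function $\min(x^2,M^2)$ is $2M$-Lipschitz, and $|d_n-\xi_n|\le|u_n-1|\xi_n+\omega_n$. Hence

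$$\sum_{j<k}B_{jk}\ge\Xi-M\sum_nc_n\big(|u_n-1|\xi_n+\omega_n\big),\qquad \Xi=\frac12\sum_{j<k}c_{jk}\min\{(\xi_j-\xi_k)^2,M^2\}.$$

For large $G$, the total coefficient of $\omega_n$ in the resulting bound is

$$1+p_n-\alpha\kappa Mc_n\ge\tfrac12+p_n\ge-8p_n^4.$$

Therefore $X\ge X'$, where

$$NX'=\sum_n\Big(\xi_n-(1+p_n)s_n-\big(8u_{\max}p_n^4+\kappa Mc_n|u_n-1|\big)\xi_n\Big)+\alpha\kappa(\Xi+\Theta).$$

*The mean.* By (3) and $\sum_np_n=0$,

$$\mathbb E\sum_n\big(\xi_n-(1+p_n)s_n\big)=\sum_n\big(g(u_n)-p_n(m(u_n)-\mu)\big).$$

For all real $x$ and all $u\in[0,u_{\max}]$,

$$g(u)-x(m(u)-\mu)\ge\frac\delta3g(u)-\frac{(1+\delta)x^2}{2\kappa}-C_\delta x^4.\tag{12}$$

To see this, note that $\kappa(m(u)-\mu)^2/2\le(1+\delta/3)g(u)$ on a neighborhood of $1$ that depends only on $\delta$ and the model. There, (12) follows from Young's inequality. Outside that neighborhood $g$ is bounded away from zero, so $|x(m(u)-\mu)|\le g(u)/2+C_\delta x^4$.

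By (8), the quartic terms total at most $\delta I$ when $\rho$ is small and $G$ is large. The Cauchy–Schwarz inequality gives

$$M\sum_nc_n|u_n-1|=O(M/G)\sqrt I\,|u-1|.$$

For large $G$, this contribution is at most $\delta I+(\delta/6)\sum_ng(u_n)$. By the choice of $M$, (7) and Lemma 5,

$$\mathbb E\Xi\ge\frac{|H|^2}2+\frac{N-1}{2t}-O(\delta)I,\qquad \frac{|p|^2}{2\kappa}\le\frac{\alpha^2\kappa}2\Big(I-\frac{N(N-1)}t\Big)+O(\delta)I.$$

Combining these estimates with (10) yields

$$N\,\mathbb EX'\ge c\delta|u-1|^2+\frac{\kappa\alpha(1-\alpha)}2I-O(\delta)I.$$

Since $1-\alpha=\eta/9$, a small $\delta$ gives $\mathbb EX'\ge\Lambda/C_\eta$.

*Regularity.* Let $R=X'-X^\circ$, with $X^\circ$ from (11). By (2),

$$|\xi_n-(1+p_n)s_n+p_n\xi_n+(u_n-1)\xi_n'|\le C\big(p_n^2+(u_n-1)^2\big)(1+\xi_n).$$

Together with (8), $\sum_nc_n=O(I)$ and $\Theta=O(I)$, this gives $|R|\le\sum_nw_n(1+\xi_n)$ with $\sum_nw_n\le C_\eta\Lambda$. The same bound holds for $X^\circ$ with weights of sum $O(\sqrt\Lambda)$. Thus $X'$ is $C_\eta$-regular. ∎

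### D. Proof of Lemma 3

*The reference remains admissible.* Suppose that before the slot, $\zeta$ is non-decreasing with $\zeta_N-\zeta_1\le\rho(t+1)/2$. Then $|v_n|\le3\rho$ and $|\tilde v_n|\le\rho$. Since $m$ is invertible near $1$, the intermediate value theorem gives a solution in Step 3 with $|\lambda|\le4\rho$ and $u_n-1=O(\rho)$.

Let $x=\zeta_{n+1}-\zeta_n$ and $q=G+x$. All gaps of $z$ are at least $G$, and $\sum_{k\ge1}1/(k(k+1))=1$. Therefore

$$H_{n+1}-H_n=\frac2q-\sum_{j\ne n,n+1}\frac q{(z_n-z_j)(z_{n+1}-z_j)}\ge\frac2q-\frac{2q}{G^2}\ge-\frac{4x}{G^2}.$$

Clipping is monotone and $1$-Lipschitz, and $|\nu_n|\le2l_n$. Hence

$$\zeta_{n+1}^+-\zeta_n^+\ge x\big(1-\alpha/t-4\alpha/G^2-4\delta\big)\ge0.$$

If $\zeta_N-\zeta_1\le\rho t/4$, the new range is at most $(1+4\delta)\rho t/4+2\alpha\delta\rho\le\rho t/2$. Otherwise $\nu_1=\nu_N=0$, and the new range is at most

$$\Big(1-\frac\alpha t\Big)\frac{\rho(t+1)}2+2\alpha\delta\rho\le\frac{\rho t}2,$$

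because $4\alpha\delta\le\alpha-1$ for small $\delta$. Induction proves the claims about $\zeta$.

It follows that every $q_{jk}\le\rho t$. Thus $K=(z-\bar z)/t$, and

$$|K|^2=J,\qquad |K-H|^2=I-N(N-1)/t.\tag{13}$$

Since $|x-[x]_l|\le x^2/l$, Lemma 5 gives, for large $G$,

$$|v-\alpha(K-H)|^2=O\Big(\frac{G^2N^3}{t^2}+\frac{\sum_nH_n^4}{(\delta\rho)^2}\Big)\le\delta^2I.\tag{14}$$

*The cost of the allocation.* Put

$$\chi_n=\min\{(\pi_n-1)^2,|\pi_n-1|\},\qquad \Lambda=\frac1N\Big(I+\sum_n\chi_n\Big).$$

Since $\sum_n\pi_n=N$, we have $\Lambda=O(1)$. Also $\tilde v_n^2\le\rho^2\min(\chi_n,1)$ and $(\pi_n-1)\tilde v_n=\rho\chi_n$.

Let $\ell=N^{-1}\sum_ng(u_n)$. By (3), $\ell=\lambda-N^{-1}\sum_n(v_n+\tilde v_n)\in[0,8\rho]$. For small $\rho$, (3) also gives

$$N\ell\le(1+\delta)\frac\kappa2\big(|v+\tilde v|^2+N\ell^2\big).$$

Absorb the last term into the left side. Then use (14) and $|v+\tilde v|^2\le(1+\delta)|v|^2+(1+1/\delta)|\tilde v|^2$. For small $\rho$, we obtain

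$$\sum_ng(u_n)\le\frac{\alpha^2\kappa}2|K-H|^2+O(\delta)I+\frac\rho4\sum_n\chi_n.\tag{15}$$

In particular, $|u-1|^2=O(N\Lambda)$.

*The noise left to the tracking error.* Define

$$\tilde\nu_n=s_n-m(u_n)-\nu_n,\qquad d_n=v_n+\nu_n,\qquad h_n=\tilde v_n+\tilde\nu_n.$$

Then $s_n=\mu-\lambda+d_n+h_n$. The variables $\nu_n$ and $\tilde\nu_n$ have mean zero and are $O(1+\xi_n)$. Since $s_n\ge0$, we also have $h_n\ge-C$.

The inequality $|x-[x]_l|\le\min(|x|,|x|^3/l^2)$ gives $\|\tilde\nu_n\|_8\le C\min(1,l_n^{-2})$. If $l_n$ was not reset, then $A_n\ge(G+l_n/\delta)^{-2}$. If $l_1$ and $l_N$ were reset, then $J\ge(K_N-K_1)^2/2\ge\rho^2/32$. Consequently

$$\sum_n\|\tilde\nu_n\|_8\le C_1I,\tag{16}$$

where $C_1$ depends on $\delta,\rho,G$ but not on $\beta$. Since $|\pi_n-1|\le1+\chi_n$, we also have

$$\|(\pi_n-1)\tilde\nu_n\|_4+\|(1+\pi_n)h_n^2\|_4=O\big(\chi_n+\|\tilde\nu_n\|_8\big).\tag{17}$$

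*The increment of $b$.* For $n\ge2$, we have $\nu_n\le\zeta_n-\zeta_{n-1}$ and $v_n\le1$. Hence

$$e_n^+\le\max\{e_n-(\mu-\lambda)-h_n,\ e_{n-1}-\Gamma+1\}.$$

For $n=1$ only the first entry is present. Put $\pi_0=0$. The choice of $\Gamma$ gives

$$b^+-b+\bar s\le\bar h+\frac1\beta\log\Big(\frac1N\sum_n\max\{\pi_ne^{-\beta h_n},\ \beta^2\pi_{n-1}\}\Big).$$

We claim that

$$\big(\beta^2\pi_{n-1}-\pi_ne^{-\beta h_n}\big)_+\le C\beta^2(\chi_{n-1}+\chi_n+h_n^2)\qquad(n\ge2).$$

If $\pi_{n-1}\ge2$, this follows from $\pi_{n-1}\le2\chi_{n-1}$. Otherwise the left side is at most $2\beta^2<1/4$, and it vanishes unless $\pi_n<1/2$ or $e^{-\beta h_n}<1/2$. In these two cases, $\chi_n\ge1/4$ or $h_n\ge1$, respectively. This proves the claim.

Since $h_n\ge-C$, we have $e^{-\beta h_n}\le1-\beta h_n+C\beta^2h_n^2$. Using $\log x\le x-1$, we obtain $N(b^+-b+\bar s)\le\Omega$, where

$$\Omega=-\rho\sum_n\chi_n-\sum_n(\pi_n-1)\tilde\nu_n+C\beta\sum_n\big(\chi_n+(1+\pi_n)h_n^2\big).$$

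By (16) and (17), for small $\beta$,

$$\mathbb E\Omega\le-\frac{3\rho}4\sum_n\chi_n+\delta I,\qquad \|\Omega\|_4\le C_\eta N\Lambda.\tag{18}$$

*The increment of the potential.* We have $|d_j-d_k|\le6\rho+4\delta q_{jk}\le5\delta q_{jk}$. Taylor's theorem gives $\sum_{j<k}B_{jk}\le\Xi'$, where

$$\Xi'=\frac{1+C\delta}2\sum_{j<k}\Big(\frac1{q_{jk}^2}+\frac1{Nt}\Big)(d_j-d_k)^2.$$

The $\nu_n$ are conditionally independent. Clipping does not increase variance, and $\operatorname{Var}s_n=1+O(\rho)$ by (2). Thus $\mathbb E(d_j-d_k)^2\le2+O(\delta)$, and

$$\mathbb E\Xi'\le\frac{|H|^2}2+\frac{N-1}{2t}+O(\delta)I,\qquad \|\Xi'\|_4=O(I).\tag{19}$$

*Conclusion.* By (9), $U_{i+1}-U_i+\bar\xi\le X'$, where

$$NX'=\sum_n(\xi_n-s_n)-p\cdot d+\alpha\kappa(\Xi'+\Theta)+\Omega.$$

By (14), $\mathbb E[p\cdot d]=p\cdot v=\alpha^2\kappa|K-H|^2+O(\delta)I$. Combining this with (10), (13), (15), (18) and (19) gives

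$$N\,\mathbb EX'\le-\frac{\kappa\alpha(\alpha-1)}2I+O(\delta)I-\frac\rho2\sum_n\chi_n.$$

For small $\delta$, it follows that $\mathbb EX'\le-\Lambda/C_\eta$.

Let $R=X'-X^\circ$. Since $\sum_np_n=0$,

$$NR=\sum_n\big(\xi_n-s_n+(u_n-1)\xi_n'\big)-p\cdot v-\sum_np_n(\nu_n-\xi_n+\mu)+\alpha\kappa(\Xi'+\Theta)+\Omega.$$

By (2), $\|\nu_n-\xi_n+\mu\|_4\le C|u_n-1|+\|\tilde\nu_n\|_8$. The Cauchy–Schwarz inequality, together with (2), (8), (15), (16), (18) and (19), now gives $\|R\|_4\le C_\eta\Lambda$.

Finally, $d_n$ and $h_n$ are $O(1+\xi_n)$, so

$$|X'|\le\frac CN\sum_n(1+|p_n|+\pi_n)(1+\xi_n^2).$$

These weights have bounded sum. Hence $-X'$ is $C_\eta$-regular. ∎

### E. Proof of Lemma 4

We use the bound

$$\sum_{j<k}\log\frac N{k-j}\le N\log\frac{N^N}{N!}\le N^2.\tag{20}$$

For the first claim, we have $1\le q_{jk}/(k-j)\le C_\eta N/(k-j)$. Each term $(t_0/N)\psi(q_{jk}/t_0)$ lies in $[0,C_\eta]$, and so does $\log(t_0/N)$. With (20), this gives $|V_\alpha(\zeta,t_0)|\le C_\eta N$.

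For the second claim, write (4) as $\Psi=(\kappa/N)(P_1-P_2+P_3)$, where $P_1,P_2,P_3\ge0$ are its three terms in order. Put $\gamma=\sqrt{1+\tau/N}$. Then

$$1+\frac{y_k-y_j}{k-j}\le\gamma\cdot\frac N{k-j}\cdot\Big(1+\frac{y_k-y_j}{\gamma N}\Big).$$

Take logarithms and sum over pairs. Using (20), $\log(1+x)\le1+x^2/4$ and $\sum_{j<k}(y_k-y_j)^2=N|y-\bar y|^2$, we get $P_2\le(P_1+P_3)/2+2N^2$. Hence

$$P_1+P_2+P_3\le3(P_1-P_2+P_3)+8N^2.\tag{21}$$

Now let $\zeta=y$, $t=t_0+\tau$ and $\eta'=\eta/9$. Every $q_{jk}\le\rho t$, so the $\psi$-terms of the potential sum to $|z-\bar z|^2/(2t)$. We have

$$\big||z-\bar z|^2-|y-\bar y|^2\big|\le\eta'|y-\bar y|^2+C_\eta N^3,\qquad P_3\,t_0/t\le Nt_0.$$

The $\psi$-terms therefore differ from $P_3$ by at most $\eta'P_3+C_\eta N^2$. The two logarithmic parts, $\frac{N^2-1}2\log(t/N)$ and $\sum_{j<k}\log(q_{jk}/(k-j))$, differ from $P_1$ and $P_2$ by at most $C_\eta N^2$. Since $|\alpha-1|=\eta'$,

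$$|V_\alpha(y,t)-\Psi|\le\frac{3\eta'\kappa}N(P_1+P_2+P_3)+C_\eta N.$$

By (21), the right side is at most $\eta\Psi+C_\eta N$. ∎
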